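# ON PERIMETER-TYPE FUNCTIONALS AND THE CAPACITY OF A CHANNEL WITH A DIFFERENTIALLY PRIVATE DECODER

Claude

*Autonomous unpublished manuscript*

How many hypotheses can be told apart from $n$ independent observations by a procedure which must protect each single observation? We answer this question for memoryless channels with finite alphabets and $(\varepsilon,\delta_n)$-differentially private decoders, $\varepsilon>0$ being fixed. The main result is a single-letter formula for the capacity, with strong converse, for every value $\gamma\in[0,\infty]$ of $\lim(-n^{-1}\log\delta_n)$. For pure privacy ($\delta_n=0$) we also find the second-order term and the exact exponent of the success probability above capacity. This exponent is governed by constrained versions of the $l_p$-arc lengths of risk sets studied by Österreicher [19]. For pure privacy with $\varepsilon\le1$, the capacity equals, up to absolute constant factors, $\varepsilon$ times the squared diameter of the channel in his distance of order $p=2/\varepsilon$.

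Earlier work covers the following cases. For two simple hypotheses, Canonne et al. [9] determined the private sample complexity up to constant factors, and Jacobsen et al. [16] the optimal rates of private e-values. For many hypotheses there are the selection procedure of Bun et al. [8] and the private Fano inequalities of [1, 17], which are aimed at orders of magnitude. The leakage bounds of [2, 5] correspond to the noiseless channel. Without privacy, the exponent above capacity is due to Arimoto [3] and to Dueck and Körner [12], and the second-order term to Strassen [23] (see also [21]). We know of no earlier determination of the capacity of a general noisy channel under private decoding.

## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be finite sets and let $W=(W_x)_{x\in\mathcal X}$ be a channel, i.e. a family of distributions on $\mathcal Y$. For $c\in\mathcal X^n$ put $W_c=W_{c_1}\times\dots\times W_{c_n}$. We write $\mu(\phi)$ for the integral of $\phi$ and $\|\cdot\|$ for half of the $l_1$-norm. Logarithms are natural. For a distribution $\pi$ on $\mathcal X$, $I(\pi,V)$ is the mutual information of a channel $V$, and

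$$\tau_\pi(V,W)=\sum_x\pi(x)\,\|V_x-W_x\|$$

is the distance of the two joint laws. Recall that $I(\pi,V)$ is convex in $V$ and uniformly continuous as a function of the joint law.

Fix $\varepsilon>0$. Let $d$ be the Hamming distance on $\mathcal Y^n$, and write $z\sim z'$ if $d(z,z')=1$. A function $\phi\ge0$ on $\mathcal Y^n$ is called *stable* if $\phi(z)\le e^\varepsilon\phi(z')$ whenever $z\sim z'$. A family $(u_m)$ of nonnegative functions has *defect* at most $\delta$ if

$$\sum_m\big(u_m(z)-e^\varepsilon u_m(z')\big)_+\le\delta\qquad\text{whenever } z\sim z'.$$

**Definition** (cf. [13, 15]). A *code* of length $n$ and size $N$ consists of words $c_1,\dots,c_N\in\mathcal X^n$ and a *decoder*, i.e. nonnegative functions $M_0,\dots,M_N$ on $\mathcal Y^n$ with sum 1. Here $M_m(z)$ is the probability of deciding for $m$, and $0$ stands for no decision. The *success probability* is

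$$P=\frac1N\sum_{m=1}^NW_{c_m}(M_m).$$

The decoder is *$(\varepsilon,\delta)$-private* if $(M_m)_{m=0}^N$ has defect at most $\delta$. Equivalently, $\sum_{m\in S}M_m(z)\le e^\varepsilon\sum_{m\in S}M_m(z')+\delta$ for all sets $S$ and all $z\sim z'$. For $\delta=0$ it is *purely private*.

In statistical terms, the $W_{c_m}$ are $N$ publicly known hypotheses on the independent records of $n$ individuals. The decoder sees all records, but its decision has to be differentially private.

We recall the quantities of [19]. For distributions $Q_0,Q_1$ on $\mathcal Y$ and $1<p<\infty$, the $l_p$-arc length of the lower boundary of their risk set is $\sum_y(Q_0(y)^p+Q_1(y)^p)^{1/p}$. Subtracting $2^{1/p}$ gives the divergence $I_{f_p}(Q_1,Q_0)$. The theorem of [19] states that $\sqrt{I_{f_p}}$ is a distance; see [20] for an extension to $p\le1$.

**Remark 1.** The stable functions form a convex cone which contains the constants and is closed under maxima and minima. If $\phi$ is stable, so are $\phi/(1+\phi)$ and $1/(1+\phi)$. If moreover $\phi\le\frac12$, then $1-\phi$ is stable. Indeed, $1-e^{-\varepsilon}t\le e^\varepsilon(1-t)$ for $t\le1/(1+e^{-\varepsilon})$.

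**Remark 2.** We use the method of types [10, Chapter 2]. Put $a=|\mathcal X||\mathcal Y|$. There are at most $(n+1)^a$ joint types. For a word $c$ of type $\pi$, let $V^{c,z}$ be the conditional type of $z$ given $c$, and let $T_V(c)=\{z:V^{c,z}=V\}$. Let $T_{\pi V}$ be the set of words whose type is the output distribution $\pi V$. For every conditional type $V$,

$$|T_V(c)|\ge(n+1)^{-a}e^{-nI(\pi,V)}\,|T_{\pi V}|.\tag{1}$$

If $X$ is uniform on the words of type $\pi$, then for every $z$

$$\Pr(V^{X,z}=V)\le(n+1)^ae^{-nI(\pi,V)}.\tag{2}$$

Next suppose that, for each $z$, the random variables $w_1(z),\dots,w_N(z)\in[0,1]$ are independent. Then $Ee^{\sum w_m(z)}\le e^{2E\sum w_m(z)}$. Hence, except with probability $|\mathcal Y|^ne^{-n^2}$,

$$\sum_mw_m(z)\le2E\sum_mw_m(z)+n^2\qquad\text{for all }z\in\mathcal Y^n.\tag{3}$$

Such uniform bounds are familiar from adversarial channels [11].

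## 2. THE MAIN RESULT

Define

$$I_\varepsilon(\pi,W)=\min_V\{I(\pi,V)+\varepsilon\tau_\pi(V,W)\},\qquad C_\varepsilon=\max_\pi I_\varepsilon(\pi,W).$$

The corresponding combination of relative entropy and variation distance for two distributions occurs in [4]. We first derive a dual form of $I_\varepsilon$. Let $\mathcal B$ be the compact convex set of all families $B=(B_x)_{x\in\mathcal X}$ of stable functions on $\mathcal Y$ with $\sum_xB_x\le1$.

**Lemma 1.** Let $0<s\le1$, let $\mu_x$, $x\in\mathcal X$, be nonzero finite measures on $\mathcal Y$, and put $\Lambda=\max_{B\in\mathcal B}\sum_x\mu_x(B_x^s)^{1/s}$. There is a distribution $Q$ on $\mathcal Y$ such that, with $\mu_c=\mu_{c_1}\times\dots\times\mu_{c_n}$,

$$\mu_c(\phi^s)^{1/s}\le\Lambda^nQ^n(\phi)$$

for all $n$, all $c\in\mathcal X^n$ and all stable $\phi$ on $\mathcal Y^n$.

**Proof.** The functionals $\phi\mapsto\mu_x(\phi^s)^{1/s}$ are concave and positively homogeneous, and $\Lambda>0$. Therefore

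$$H=\Big\{\sum_x\phi_x:\ \phi_x\text{ stable on }\mathcal Y,\ \sum_x\mu_x(\phi_x^s)^{1/s}\ge\Lambda\Big\}$$

is convex. By homogeneity and the definition of $\Lambda$, it does not meet the open convex set $\{h:\max h<1\}$. A separating functional is bounded above on the latter set and hence nonnegative. After normalization it is a distribution $Q$ with $Q(h)\ge1$ on $H$. Taking all $\phi_x$ but one equal to zero and rescaling gives the case $n=1$.

For general $n$ apply this case in the first coordinate. The resulting function $\sum_yQ(y)\phi(y,z_2,\dots,z_n)$ is again stable, so induction applies. $\square$

**Lemma 2.** With the sum extending over the support of $\pi$,

$$I_\varepsilon(\pi,W)=\max_{B\in\mathcal B}\sum_x\pi(x)\,W_x\Big(\log\frac{B_x}{\pi(x)}\Big).\tag{4}$$

Let $B$ be a maximizer, $g_x=\log(B_x/\pi(x))$ and $G_c(z)=\sum_ig_{c_i}(z_i)$. There is a distribution $Q$ such that

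$$W_c(\phi\,e^{-G_c})\le Q^n(\phi)\tag{5}$$

for all stable $\phi$ and all words $c$ with letters in the support of $\pi$.

**Proof.** We may assume $\pi>0$. The choice $B_x\equiv\pi(x)$ has value 0. So a maximizer has $B_x\not\equiv0$, whence $B_x>0$ and $g_x$ has oscillation at most $\varepsilon$.

As for log-optimal portfolios [6], differentiation in the direction of any $B'\in\mathcal B$ yields $\sum_x\pi(x)W_x(B'_x/B_x)\le1$, with equality for $B'=B$. Lemma 1 with $s=1$, $\mu_x=e^{-g_x}W_x$ and $\Lambda=1$ now gives (5).

By (5), $Q(e^{g_x})\ge1$, while $\sum_x\pi(x)Q(e^{g_x})\le1$. Hence $V_x=e^{g_x}Q$ is a distribution. Let $h$ have oscillation at most $\varepsilon$. Apply (5) to $\phi=e^{g_x+\theta(h-g_x)}$, $0\le\theta\le1$, and differentiate at $\theta=0$. This gives $(W_x-V_x)(h)\le(W_x-V_x)(g_x)$, and thus $(W_x-V_x)(g_x)=\varepsilon\|W_x-V_x\|$. With $D$ denoting relative entropy,

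$$\sum_x\pi(x)W_x(g_x)=\sum_x\pi(x)D(V_x\|Q)+\varepsilon\tau_\pi(V,W)\ge I_\varepsilon(\pi,W).$$

Conversely, let $V$ be any channel. Then $W_x(g_x)\le V_x(g_x)+\varepsilon\|W_x-V_x\|$, and Gibbs' inequality gives $\sum_x\pi(x)V_x(g_x)\le I(\pi,V)$. $\square$

Thus $I_\varepsilon$ arises from the classical variational formula for mutual information [7] by requiring the backward channel to be locally private. For $\gamma\in[0,\infty]$ we now put

$$F(\pi,\gamma)=\min_{V:\ \varepsilon\tau_\pi(V,W)\le\gamma}\ \max\big\{I(\pi,V),\ \varepsilon\tau_\pi(V,W)+I_\varepsilon(\pi,V)\big\},$$

$$C(\varepsilon,\gamma)=\sup_\pi F(\pi,\gamma).$$

**Remark 3.** The function being minimized is continuous in $(\pi,V)$ and convex in $V$. Hence $F$ is lower semicontinuous in $(\pi,\gamma)$, and convex and nonincreasing in $\gamma$. Since $I_\varepsilon\le I$, we have $F(\pi,0)=I(\pi,W)\le\log|\mathcal X|$.

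The triangle inequality for $\tau_\pi$ gives $F(\pi,\gamma)\ge I_\varepsilon(\pi,W)$. For $\gamma\ge\varepsilon$ the constraint is void, and the minimizer in the definition of $I_\varepsilon(\pi,W)$ gives equality. So $C(\varepsilon,0)$ is Shannon's capacity, and $C(\varepsilon,\gamma)=C_\varepsilon$ for $\gamma\ge\varepsilon$.

**Theorem 1.** Let $\mathcal X,\mathcal Y$ be finite, $\varepsilon>0$, and $\delta_n\in[0,1]$ with $-n^{-1}\log\delta_n\to\gamma\in[0,\infty]$. (The case $\delta_n=0$ is included.) Consider codes of length $n$ and size at least $e^{nR}$ with $(\varepsilon,\delta_n)$-private decoders.

(a) If $R<C(\varepsilon,\gamma)$, there are such codes with $P\to1$.

(b) If $R>C(\varepsilon,\gamma)$, then $P\to0$ for every sequence of such codes.

**Remark 4.** Let $W$ be the binary symmetric channel with crossover probability $q\le\frac12$. Put $q^*=\max\{q,1/(1+e^\varepsilon)\}$ and let $h_2$ be the binary entropy. Then

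$$C_\varepsilon=\log2-h_2(q^*)+\varepsilon(q^*-q),$$

$$C(\varepsilon,\gamma)=\max\Big\{C_\varepsilon,\ \log2-h_2\big(\min\{q+\gamma/\varepsilon,\tfrac12\}\big)\Big\}.$$

For the upper bounds, take $V$ symmetric with crossover probability $q^*$ in $I_\varepsilon$ and $\min\{q+\gamma/\varepsilon,q^*\}$ in $F$. For the lower bounds, take $\pi$ uniform and use (4) with crossover probability $q^*$, Remark 3 and Fano's inequality.

So for this channel the allowance $\delta_n$ either does not raise the capacity at all, or the capacity is that of a channel whose crossover probability is increased by $\gamma/\varepsilon$.

The proof of Theorem 1 rests on the next two lemmas and on a path argument for the converse. Normalizing scores as in the exponential mechanism [18] could double $\varepsilon$. The first lemma avoids this loss.

**Lemma 3.** Let $0<\xi,\kappa<1$. Let $u_1,\dots,u_N:\mathcal Y^n\to[0,1]$ have defect at most $\delta$. Suppose that $n\delta\le\kappa\xi^2$ and that $\sum_m\min\{u_m,\kappa\}\le\xi^2$ everywhere. Put

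$$D_m=\Big\{z:\ u_m(z)=1,\ \sum_{l\ne m}u_l(z)\le\kappa\xi^2\Big\}.$$

Then there is an $(\varepsilon,(1+e^\varepsilon)\delta/\xi)$-private decoder with $M_m\ge1-5\xi$ on $D_m$ for $m=1,\dots,N$.

**Proof.** Define $v_m(z)=\xi^{-1}\min\{u_m(z),e^{-\varepsilon d(z,D_m)}\}$, where $d(z,\emptyset)=\infty$. Taking minima with stable functions does not increase the defect. So $(v_m)$ has defect at most $\delta/\xi$. We claim that at every $z$ the vector $v=(v_m(z))$ satisfies

$$\min_m\sum_{l\ne m}v_l\le2\xi.\tag{6}$$

Choose $m$ with minimal $r=d(z,D_m)$. If $e^{-\varepsilon r}\le\kappa$, then $\sum_lv_l(z)\le\xi^{-1}\sum_l\min\{u_l(z),\kappa\}\le\xi$. Otherwise, following a shortest path from $z$ to $D_m$ gives

$$\sum_{l\ne m}u_l(z)\le e^{\varepsilon r}(\kappa\xi^2+r\delta)\le2\xi^2.$$

This proves (6).

For a nonnegative vector $v$ satisfying (6), set

$$\Psi_m(v)=\frac1{1+4\xi}\cdot\frac{v_m}{1+v_m},\qquad\Psi_0(v)=1-\sum_{m\ge1}\Psi_m(v).$$

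Then

$$(1+4\xi)\Psi_0(v)=\frac1{1+\max_mv_m}+\big(4\xi-S(v)\big),\qquad S(v)=\min_m\sum_{l\ne m}\frac{v_l}{1+v_l}\le2\xi.$$

Hence $\Psi(v)$ is a distribution. Suppose that $v,v'$ satisfy (6) and that corresponding entries differ by factors of at most $e^\varepsilon$. Remark 1, applied on a two-point space, then gives $\Psi_m(v)\le e^\varepsilon\Psi_m(v')$ for all $m\ge0$. Furthermore, any two vectors satisfying (6) obey

$$\|\Psi(v)-\Psi(v')\|\le\sum_m|v_m-v'_m|.$$

Put $M(z)=\Psi(v(z))$ and let $z\sim z'$. Consider the entrywise minima $\min\{v(z),e^\varepsilon v(z')\}$ and $\min\{v(z'),e^\varepsilon v(z)\}$. They satisfy (6), and their entries differ by factors of at most $e^\varepsilon$. They lie within $l_1$-distance $\delta/\xi$ of $v(z)$ and $v(z')$, respectively. This gives the stated privacy.

Finally, on $D_m$ we have $M_m=1/((1+4\xi)(1+\xi))\ge1-5\xi$. $\square$

**Lemma 4.** For each $n$, let $X,X_1,\dots,X_N$ be independent, identically distributed words in $\mathcal X^n$, and let $Z$ be the channel output for $X$. Let $u(c,z)\in[0,1]$ satisfy

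$$N\cdot Eu(X,z)\le n^{-8}\qquad\text{for all }z.$$

Suppose that, with probability $1-o(1)$, the family $u_m=u(X_m,\cdot)$ has defect at most $\delta\le n^{-8}$. Then for large $n$ there is a code of size $N$ with an $(\varepsilon,(1+e^\varepsilon)n\delta)$-private decoder and

$$P\ge\Pr(u(X,Z)=1)-o(1).$$

**Proof.** Take $\xi=n^{-1}$ and $\kappa=n^{-5}$. By (3) with $w_m=\min\{u_m/\kappa,1\}$, with probability $1-o(1)$ we have

$$\sum_m\min\{u_m,\kappa\}\le2n^{-8}+n^{-3}\le\xi^2$$

everywhere. So the assumptions of Lemma 3 hold with probability $1-o(1)$.

The output for $X_m$ is independent of the other words. Markov's inequality therefore gives $EW_{X_m}(D_m)\ge\Pr(u(X,Z)=1)-n^{-1}$. Hence some realization satisfies the assumptions of Lemma 3 and has $N^{-1}\sum_mW_{X_m}(D_m)\ge\Pr(u(X,Z)=1)-o(1)$. $\square$

**Proof of Theorem 1 (a).** We may assume $R>0$. By Remark 3 there are a rational $\pi$ and a number $\gamma'$ such that $R':=F(\pi,\gamma')>R$. Here $\gamma'>\gamma$ if $\gamma<\infty$, and $\gamma'=2\varepsilon$ if $\gamma=\infty$. Choose $0<\eta<\gamma'$ with $R+2\eta<R'$ and, if $\gamma<\infty$, with $\gamma+\eta<\gamma'$.

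A bounded number of coordinates may be ignored, and all these inequalities are strict. So it suffices to treat those $n$ for which $\pi$ is a type. Put $N=\lceil e^{nR}\rceil$.

Write $t(V)=\varepsilon\tau_\pi(V,W)$ and define

$$A=\{U:\ t(U)\le\gamma',\ I(\pi,U)<R'\},\qquad b(V)=\inf_{U\in A}\{t(U)+\varepsilon\tau_\pi(V,U)\},$$

with $\inf\emptyset=\infty$. Then $b\ge t$, with equality on $A$, and $b(V')\le b(V)+\varepsilon\tau_\pi(V,V')$. By the definition of $R'$, every $U\in A$ satisfies $t(U)+I_\varepsilon(\pi,U)\ge R'$. Consequently $b(V)+I(\pi,V)\ge R'$ for all $V$. Put

$$\ell(V)=\begin{cases}t(V)&\text{if }t(V)\le\gamma',\\ b(V)&\text{otherwise.}\end{cases}$$

Then $t\le\ell\le b$, and $\ell(V)<b(V)$ implies $I(\pi,V)\ge R'$. In particular, $\ell(V)+I(\pi,V)\ge R'$ for all $V$.

Let $X$ be uniform on the words of type $\pi$, and put

$$u(c,z)=\min\big\{1,\ e^{n(\eta-\ell(V^{c,z}))}\big\}.$$

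By (2), $N\cdot Eu(X,z)\le2(n+1)^{2a}e^{-n\eta}$. By the law of large numbers, $\Pr(u(X,Z)=1)\to1$.

It remains to bound the defect. Let $z\sim z'$, $V=V^{c,z}$ and $V'=V^{c,z'}$, so that $\tau_\pi(V,V')\le1/n$. If $\ell(V)=b(V)$ or $t(V')\le\gamma'$, then $\ell(V')\le\ell(V)+\varepsilon/n$. Therefore $u(c,z)>e^\varepsilon u(c,z')$ is possible only if

$$I(\pi,V)\ge R'\quad\text{and}\quad t(V')>\gamma'.$$

For $\gamma=\infty$ this never happens, since $t\le\varepsilon$, and the defect is zero.

For $\gamma<\infty$ the second condition gives $u(c,z)\le e^{\varepsilon+n(\eta-\gamma')}$. By (2), the expected number of words $X_m$ meeting the first condition at a given $z$ is at most 1 for large $n$. By (3), with probability $1-o(1)$ their number is at most $n^2+2$ for every $z$. The defect is then at most

$$\delta=(n^2+2)e^{\varepsilon+n(\eta-\gamma')}.$$

For large $n$ we have $\delta\le n^{-8}$ and $(1+e^\varepsilon)n\delta\le\delta_n$. Lemma 4 completes the proof. $\square$

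Cutting off the probability of a decision at a safe distance goes back to Dwork and Lei [14]. Above, the cut is made only where few messages compete. The converse shows that this restriction is necessary, because all messages share one allowance $\delta_n$.

**Proof of Theorem 1 (b).** Fix a type $\pi$. For nonnegative functions $h_1,\dots,h_N$ and a conditional type $V$, put

$$\bar h(V)=\frac1N\sum_{m:\ c_m\text{ has type }\pi}\ \frac1{|T_V(c_m)|}\sum_{z\in T_V(c_m)}h_m(z).$$

All these sets $T_V(c_m)$ lie in $T_{\pi V}$. So by (1),

$$\sum_mh_m\le K\text{ everywhere}\quad\Longrightarrow\quad\bar h(V)\le K(n+1)^ae^{n(I(\pi,V)-R)}.\tag{7}$$

Given its conditional type $V$, the output for $c_m$ is uniform on $T_V(c_m)$. By Chebyshev's inequality, $\tau_\pi(V,W)\le n^{-1/3}$ with probability $1-o(1)$, uniformly in the input word. As there are polynomially many joint types, it suffices to find $\eta>0$ with

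$$\bar M(V^0)\le e^{-n\eta+o(n)}\qquad\text{whenever }\tau_\pi(V^0,W)\le n^{-1/3},\tag{8}$$

uniformly in $\pi$ and in the conditional type $V^0$.

For $\gamma=0$, (8) follows from (7). Otherwise we use only $\delta_n\le e^{-n\gamma+o(n)}$. We may thus assume $0<\gamma<\infty$, replacing $\gamma=\infty$ by $2\varepsilon$. By Remark 3,

$$F(\pi,(1-\theta)\gamma)\le(1-\theta)F(\pi,\gamma)+\theta\log|\mathcal X|\qquad(0\le\theta\le1).$$

Hence there is $\eta\in(0,\gamma)$ such that $F(\pi,\gamma-\eta)\le R-\eta$ for all $\pi$.

*One step.* Put $h_m(z)=\max_{z'\sim z}(M_m(z)-e^\varepsilon M_m(z'))_+$. Privacy gives $h_m\le\delta_n$ and $\sum_mh_m\le n|\mathcal Y|\delta_n$. The first bound and (7) yield

$$\bar h(V)\le\exp\big\{-n\big[\gamma+(R-I(\pi,V))_+\big]+o(n)\big\}.\tag{9}$$

Call two conditional types $V,V'$ *adjacent* if $V'$ arises from $V$ by replacing one pair of letters $(x,y)$ by $(x,y')$. Choose $z$ uniformly in $T_V(c)$ and make this replacement at a uniformly chosen coordinate carrying $(x,y)$. By invariance under the permutations fixing $c$, the resulting word is uniform on $T_{V'}(c)$. Thus

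$$\bar M(V)\le e^\varepsilon\bar M(V')+\bar h(V).\tag{10}$$

*A polygon of channels.* Let $V_1$ attain the minimum $F(\pi,\gamma-\eta)$, and let $V_2$ attain the minimum $I_\varepsilon(\pi,V_1)$. Put $t_1=\varepsilon\tau_\pi(V_1,W)$ and $t_2=t_1+\varepsilon\tau_\pi(V_2,V_1)\le2\varepsilon$. Then

$$t_1\le\gamma-\eta,\qquad I(\pi,V_1)\le R-\eta,\qquad t_2+I(\pi,V_2)\le R-\eta.\tag{11}$$

Let $V(t)$, $0\le t\le t_2$, run through the polygon from $W$ via $V_1$ to $V_2$, parametrized by arc length with respect to $\varepsilon\tau_\pi$. We have

$$t-\gamma-\big(R-I(\pi,V(t))\big)_+\le-\eta\qquad(0\le t\le t_2).\tag{12}$$

For $t\le t_1$ this follows from the first inequality in (11). On $[t_1,t_2]$ the left side is at most $t-\gamma-R+I(\pi,V(t))$. This function is convex, and by (11) it is at most $-\eta$ at both ends.

*A path of types.* Every channel is within $\tau_\pi$-distance $a/n$ of a conditional type. Two conditional types at distance $j/n$ are joined by $j$ adjacent steps, each moving one unit from a cell in excess to a cell in deficit of the same row.

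Divide $[0,t_2]$ into $\lceil\sqrt n\rceil$ equal parts, round the corresponding channels to conditional types, and join these successively, starting from $V^0$. We obtain successively adjacent types $V^0,\dots,V^k$ with $k=O(n)$. For each $j$ there is a $t\in[0,t_2]$ with

$$\varepsilon j\le nt+o(n),\qquad\tau_\pi(V^j,V(t))=o(1),$$

and $t=t_2$ may be taken for $j=k$. These estimates are uniform in $\pi$ and $V^0$. Iteration of (10) gives

$$\bar M(V^0)\le e^{\varepsilon k}\bar M(V^k)+\sum_{j<k}e^{\varepsilon j}\bar h(V^j).$$

The first term is at most $e^{-n\eta+o(n)}$ by (7) and (11). So is each further term, by (9) and (12). This proves (8). $\square$

## 3. PURE PRIVACY AND THE PERIMETER

From now on all decoders are purely private. For $p\in(1,\infty]$ put $s=1-1/p$ and, with $0^0=1$,

$$L_p=\max_\pi\ \max_{B\in\mathcal B}\ \sum_x\pi(x)^{1/p}\,W_x(B_x^s).$$

**Interpretation of the functionals $L_p$.** Suppose first that the stability of the $B_x$ is dropped. By Hölder's inequality the inner maximum is then $\sum_y(\sum_x\pi(x)W_x(y)^p)^{1/p}$, the function in Arimoto's bound [3]. For two equiprobable inputs and finite $p$ it equals $1+2^{-1/p}I_{f_p}(W_1,W_0)$, the normalized $l_p$-arc length of [19].

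Stability confines each $B_x$ to an interval $[b_x,e^\varepsilon b_x]$. For two inputs and given $b_0,b_1$, the same boundary of the risk set is then measured by

$$(\xi_0,\xi_1)\mapsto\max\big\{\theta_0^s|\xi_0|+\theta_1^s|\xi_1|:\ \theta_0+\theta_1\le1,\ b_x\le\theta_x\le e^\varepsilon b_x\big\}.$$

Privacy thus truncates the dual unit ball of the $l_p$-norm.

For the second-order term let $\Pi$ be the set of maximizers of $I_\varepsilon(\cdot,W)$. With $g_x$ as in Lemma 2, define

$$\sigma(\pi)^2=\sum_x\pi(x)\operatorname{Var}_{W_x}(g_x).$$

This is well defined: by strict concavity of the logarithm, $g_x(y)$ is unique wherever $\pi(x)W_x(y)>0$.

**Theorem 2.** Let $\mathcal X,\mathcal Y$ be finite, $\varepsilon>0$, and let decoders be purely private.

(a) Every code satisfies $P\le N^{-(1-1/p)}L_p^n$ for all $p\in(1,\infty]$. For $R\ge0$, the greatest success probability $P_n(R)$ of a code of length $n$ and size $\lceil e^{nR}\rceil$ satisfies

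$$\lim_{n\to\infty}-\frac1n\log P_n(R)=\sup_{1<p\le\infty}\Big\{\Big(1-\frac1p\Big)R-\log L_p\Big\}.$$

(b) For fixed $\beta\in(0,1)$, the greatest size $N_n(\beta)$ of a code of length $n$ with $P\ge1-\beta$ satisfies

$$\log N_n(\beta)=nC_\varepsilon+\sqrt n\,\max_{\pi\in\Pi}\big\{\sigma(\pi)\Phi^{-1}(\beta)\big\}+o(\sqrt n),$$

where $\Phi$ is the standard normal distribution function.

**Proof.** (a) Apply Lemma 1 with $\mu_x=W_x$. By Hölder's inequality, $L_p=\Lambda^s$. Each $M_m$ is stable and at most 1, so

$$W_{c_m}(M_m)\le W_{c_m}(M_m^s)\le L_p^n\,Q^n(M_m)^s.$$

Average over $m$ and use concavity together with $\sum_mQ^n(M_m)\le1$. This gives the first assertion, and hence the lower bound for the limit inferior.

For the opposite bound, fix strictly positive $\pi$ and $B\in\mathcal B$, and form $g_x$ and $G_c$ from them as in Lemma 2. Draw $N=\lceil e^{nR}\rceil$ independent words from $\pi^n$ and put $u(c,z)=\min\{1,e^{G_c(z)}/N\}$. This is stable in $z$. Since $\sum_xB_x\le1$, we have $N\cdot Eu(X,z)\le1$.

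By (3), $\sum_mu(X_m,z)\le n^2+2$ for all $z$, except with probability $|\mathcal Y|^ne^{-n^2}$. On this event $M_m=u(X_m,\cdot)/(2n^2+4)$ and $M_0=1-\sum_{m\ge1}M_m$ form a purely private decoder, by Remark 1. Therefore

$$P_n(R)\ge\frac{Eu(X,Z)-|\mathcal Y|^ne^{-n^2}}{2n^2+4}.$$

Let $J_0(x,y)=\pi(x)W_x(y)$. By the method of types, $-n^{-1}\log Eu(X,Z)$ tends to

$$\min_J\big\{D(J\|J_0)+(R-J(g))_+\big\}=\max_{0\le s\le1}\big\{sR-\log J_0(e^{sg})\big\}.$$

Here we wrote $r_+=\max_{0\le s\le1}sr$, exchanged minimum and maximum, and used the Gibbs variational formula. Thus

$$\liminf_nP_n(R)^{1/n}\ge\sup_{\pi,B>0}\ \min_{0\le s\le1}\ e^{-sR}\sum_x\pi(x)^{1-s}W_x(B_x^s).$$

The last expression is continuous, convex in $s$ and jointly concave in $(\pi,B)$. The variable $s$ ranges over a compact interval and $(\pi,B)$ over a convex set. Under these conditions Sion's theorem [22] allows us to exchange supremum and minimum. The supremum is $e^{-sR}L_p$ for $s>0$ and $1$ for $s=0$. Since $1\le L_p\le|\mathcal X|^s$, omitting $s=0$ does not change the infimum. This proves (a).

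(b) We first show that $\sigma$ is continuous. Let $\pi_k\to\pi$, and let the corresponding maximizers in (4) converge to $B$ along a subsequence. The objective in (4) is upper semicontinuous in $(\pi,B)$, and $I_\varepsilon$ is continuous. So $B$ is a maximizer for $\pi$. The variances converge for letters with $\pi(x)>0$, and every other letter contributes at most $\pi_k(x)\varepsilon^2\to0$.

Let $\alpha^*$ be the maximum in the statement and let $\zeta$ be standard normal.

For the lower bound we may assume $C_\varepsilon>0$, since otherwise $\sigma\equiv0$. Choose $\pi\in\Pi$ attaining $\alpha^*$ and a maximizer $B$ in (4). Then $\pi$ also maximizes the objective of (4) for this fixed $B$. Hence $\pi(x)$ is proportional to $\exp W_x(\log B_x)$, and so $W_x(g_x)=C_\varepsilon$ on the support of $\pi$.

For $X$ with law $\pi^n$, the sum $G_X(Z)$ thus has i.i.d. terms of mean $C_\varepsilon$ and variance $\sigma(\pi)^2$. Let $\alpha<\alpha^*$ and $N=\lceil\exp(nC_\varepsilon+\alpha\sqrt n)\rceil$. Lemma 4, with $u(c,z)=\min\{1,e^{G_c(z)}/(n^8N)\}$ and $\delta=0$, gives codes with

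$$\liminf P\ge\Pr(\sigma(\pi)\zeta>\alpha)>1-\beta.$$

For the upper bound, let $\alpha>\alpha^*$ and consider codes with $\log N\ge nC_\varepsilon+\alpha\sqrt n$ for infinitely many $n$. For a word $c$ of type $\pi$, let $G_c$ and $Q_\pi$ be given by Lemma 2 for this $\pi$. Put $\theta=\log N-n^{1/4}$. By (5),

$$W_{c_m}(M_m)\le W_{c_m}(G_{c_m}>\theta)+e^\theta Q_\pi^n(M_m)$$

for every codeword of type $\pi$. Summing within each type and then over the types gives

$$P\le\max_cW_c(G_c>\theta)+(n+1)^ae^{-n^{1/4}}.$$

Along any subsequence we may assume that the types $\pi_n$ of the maximizing words converge to some $\pi$. The terms of $G_c$ are independent and have oscillation at most $\varepsilon$. By the central limit theorem, $(G_c-nI_\varepsilon(\pi_n,W))/\sqrt n$ converges in law to $\sigma(\pi)\zeta$.

If $\pi\notin\Pi$, it follows that $P\to0$. If $\pi\in\Pi$, it follows that $\limsup P\le\Pr(\sigma(\pi)\zeta\ge\alpha)<1-\beta$. $\square$

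For the noiseless channel on $k$ letters, $L_\infty=ke^\varepsilon/(k-1+e^\varepsilon)$. The inequality in (a) with $p=\infty$ is then the leakage bound of [2]; see also [5].

Our last result expresses the order of $C_\varepsilon$ by the unconstrained distances of [19]. In particular, when $\varepsilon\le1$, two input letters always achieve a fixed fraction of the capacity.

**Theorem 3.** There are absolute constants $k_1,k_2>0$ such that, for every channel with finite alphabets and every $0<\varepsilon\le1$,

$$k_1\,\varepsilon\max_{x,x'}I_{f_p}(W_x,W_{x'})\ \le\ C_\varepsilon\ \le\ k_2\,\varepsilon\max_{x,x'}I_{f_p}(W_x,W_{x'}),\qquad p=\frac2\varepsilon.$$

**Proof.** For two distributions write $Q_0=(1+t)\bar Q$ and $Q_1=(1-t)\bar Q$, where $\bar Q$ is their mean and $|t|\le1$. Put

$$\Delta(Q_0,Q_1)=\bar Q\big(\min\{t^2,\varepsilon|t|\}\big).$$

We have $I_{f_p}(Q_1,Q_0)=\bar Q(\omega(t))$ with $\omega(t)=((1+t)^p+(1-t)^p)^{1/p}-2^{1/p}$. This function is even and convex, $\omega(0)=\omega'(0)=0$, and

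$$\omega''(t)=4(p-1)(1-t^2)^{p-2}\big((1+t)^p+(1-t)^p\big)^{1/p-2}.$$

For $|t|\le1/p\le\frac12$ we have $(1\pm t)^p\in[\frac14,e]$ and $(1-t^2)^{p-2}\in[\frac12,1]$. So $\omega(t)$ is within absolute factors of $pt^2$ there. For $|t|\ge1/p$, convexity and the triangle inequality give $p|t|\,\omega(1/p)\le\omega(t)\le2^{1/p}|t|$. Hence $\varepsilon I_{f_p}$ and $\Delta$ agree up to absolute factors.

For the lower bound let $\pi$ be uniform on two inputs, with output laws $Q_0,Q_1$. Let $\psi$ be $t$ clipped to $[-\varepsilon/3,\varepsilon/3]$. The functions $(1\pm\psi)/2$ are stable, and $\psi^2\le t\psi$. So (4) gives

$$C_\varepsilon\ge\bar Q\Big(t\operatorname{artanh}\psi+\tfrac12\log(1-\psi^2)\Big)\ge\bar Q\Big(t\psi-\tfrac9{16}\psi^2\Big)\ge\tfrac7{48}\,\Delta(Q_0,Q_1).$$

For the upper bound we show that every $g$ of oscillation at most $\varepsilon$ satisfies

$$Q_0(g)\le\log Q_1(e^g)+8\Delta(Q_0,Q_1).\tag{13}$$

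We may assume $Q_1(g)=0$, so that $|g|\le\varepsilon\le1$. Then $e^g\ge1+g+g^2/e$, whence $\log Q_1(e^g)\ge\frac14Q_1(g^2)$. On the other hand, $Q_0(g)\le\bar Q(2|tg|)$.

Where $|t|\ge\varepsilon/2$, we have $2|tg|\le4\min\{t^2,\varepsilon|t|\}$. Elsewhere $\bar Q\le2Q_1$ and $2|tg|\le8t^2+g^2/8$. This proves (13).

Now fix $x_0$ and apply (13) with $Q_0=W_x$, $Q_1=W_{x_0}$ and $g=g_x$ from Lemma 2. Since $\sum_x\pi(x)e^{g_x}\le1$, Jensen's inequality gives $\sum_x\pi(x)\log Q_1(e^{g_x})\le0$. Therefore $C_\varepsilon\le8\max_x\Delta(W_x,W_{x_0})$. $\square$

**Remark 5.** The codes above are obtained by random selection, and no efficient decoder is claimed. We have not determined the optimal error exponent below capacity, nor the analogue of Theorem 2 for $\delta_n>0$.
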